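# Synthetically Controlled Bandits with Spill-overs and Unrestricted Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of experimenting on a single coarse unit when every change of treatment contaminates the next $m$ epochs and the effect of the intervention varies arbitrarily over time. Without side information, the minimax regret over $T$ epochs is $m^{1/3}T^{2/3}$, up to logarithms. We show that a synthetic control with unknown weights removes this barrier. If untreated outcomes follow a factor model of rank $r\le T/m$, observed through noisy donor units, the minimax regret is $\tilde\Theta\big(\sqrt{mT}+(m^2rT)^{1/3}\big)$. If they lie, up to noise, in the convex hull of polynomially many donors, it is $\tilde\Theta(\sqrt{mT})$, with no rank condition. These rates extend to any fixed number of actions if at most one action lacks a synthetic control. If two do, the barrier returns.

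## 1 Introduction

When users of a platform interfere with one another, an experiment must often treat a whole city at once, and a poor treatment becomes expensive. Farias, Moallemi, Peng and Zheng (2022) proposed running such an experiment as a bandit, with untreated cities supplying a synthetic control. Their design, SCTS, has regret $\tilde O(r\sqrt T)$ under a rank-$r$ factor model with $\Omega(T)$ donors.

Their model makes two idealizations. First, treatment can be switched freely. They list spill-overs and minimum run lengths as open directions, and suggest that burn-in periods will be cheap because SCTS switches rarely. That property is not uniform in the effect size. At zero effect, whenever its confidence interval is valid, SCTS chooses each action with probability at least $1/4$, so it switches linearly often. Second, the treatment effect is constant. Classical synthetic control models only the *untreated* outcome and lets the effect grow, fade or change sign.

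These idealizations hide what the donors are for. With bounded outcomes and free switches, Exp3 attains regret $O(\sqrt T)$ without any donors (Auer et al., 2002). With costly switches and no donors, regret is $\tilde\Omega(T^{2/3})$ (Dekel et al., 2014). The question is therefore whether a noisy donor pool, with unknown weights and no information about the intervention, can restore the $\sqrt T$ rate. We show that it can, and we find the rank at which it ceases to do so.

### 1.1 What a Donor Pool Is Worth

*The Cost of Experimentation:* The table gives the minimax regret when a switch spoils one epoch. Powers of $\log T$ are omitted.

| Knowledge of the untreated outcome | Regret | Source |
|---|---|---|
| None | $T^{2/3}$ | Arora et al. (2012), Dekel et al. (2014) |
| Rank $r\le\sqrt T$ | $\sqrt T$ | this paper |
| Rank $\sqrt T\le r\le T$ | $(rT)^{1/3}$ | this paper |
| Convex hull of $n$ donors, $\log n\le T$ | $\sqrt T(\log n)^{1/6}$ | this paper |

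The factor model needs only $n\ge r$ donors. We use no pre-treatment data, stationarity or spectral gap.

*The Design:* A design that rarely switches must fit its synthetic control on long stretches of data, many of them treated. An unrestricted effect corrupts this fit and cannot be subtracted out. We fit a weighted regression on the corrupted data anyway, and show that its excess error is bounded by a quantity the design can earn back as reward. The donors decide where each observation window ends, which limits the price of learning $r$ factors to $\tilde O(r)$ extra windows. Only a random fraction of the windows require a switch.

### 1.2 Related Literature

*Synthetic Control and Experiment Design:* The convex-hull model with unrestricted effects goes back to Abadie et al. (2010). Agarwal et al. (2020) use factor models for several interventions. Chen (2023) connects synthetic control to online regression, with prediction as the goal. Our spill-over model is the finite-order carryover of Bojinov et al. (2023), and our normalization of the factors follows Farias et al. (2022).

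*Bandits with Switching Costs:* Arora et al. (2012) obtain regret $O(T^{2/3})$ by batching, and Dekel et al. (2014) prove a nearly matching lower bound. Gan (2026) finds the exact order, $(T/\log T)^{2/3}$. The closest work is that of Cesa-Bianchi et al. (2026). They show that a feedback graph permits $\tilde O(\sqrt T)$ regret exactly when every pair of actions has a member that reveals both outcomes. This covers an untreated outcome that is *known exactly*. Here the counterfactual is never observed, and the feedback graph falls on the $T^{2/3}$ side of their classification.

*Techniques We Borrow:* The principle that reward gained by "steering" can pay for estimation variance is due to Cesa-Bianchi et al. (2026). Gan (2026) obtains such a cancellation under bandit feedback by resampling after poor outcomes. Proposition 4.3 is a variant of these devices. We also use log-barrier updates with predicted outcomes (Wei and Luo, 2018; Bubeck et al., 2019), determinant doubling (Abbasi-Yadkori et al., 2011), and standard online regression bounds (Kivinen and Warmuth, 1997; Azoury and Warmuth, 2001). Our lower bound adapts the multi-scale construction of Dekel et al. (2014).

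## 2 Model

There are $k+1$ actions. Action $1$ is the new intervention. The other $k$ form the set $\mathcal A_0$ of *incumbents*, which includes the untreated action $0$. The usual experiment has $k=1$.

In epoch $t\le T$, action $a$ has potential outcome $y_t(a)\in[-\frac12,\frac12]$, and the donors have outcomes $X_t\in\mathbb R^n$. This panel is adapted to a filtration $(\mathcal G_t)$ that is independent of the design's random seed. **We assume nothing else about $y_t(1)$.** The incumbents satisfy one of two assumptions.

**Assumption F (factor model).** There are fixed unknown $\Lambda\in\mathbb R^{n\times r}$ and $\lambda_a\in\mathbb R^r$ such that
$$X_t=\Lambda z_t+\epsilon_t,\qquad y_t(a)=\langle\lambda_a,z_t\rangle+\epsilon_t(a)\quad(a\in\mathcal A_0).$$
Here $\Lambda^\top\Lambda=nI_r$, $\|z_t\|\le1$, $\|\lambda_a\|^2\le r$ and $\|X_t\|^2\le n$. The noise is adapted. Given $\mathcal G_{t-1}$, it has mean zero, $\epsilon_t(a)$ has variance at most $1$, and $\epsilon_t$ has covariance at most $I_n$.

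**Assumption C (convex hull).** We have $n\ge2$ and $X_t\in[-\frac12,\frac12]^n$. For each $a\in\mathcal A_0$ there is a fixed unknown probability vector $w_a$ with $\mathbb E[y_t(a)-\langle w_a,X_t\rangle\mid\mathcal G_{t-1}]=0$.

Under F, put $w_a=\Lambda\lambda_a/n$, so that $\|w_a\|^2\le r/n\le1$. Both assumptions then give
$$y_t(a)=\langle w_a,X_t\rangle+\xi_t(a),\qquad \mathbb E[\xi_t(a)\mid\mathcal G_{t-1}]=0,\qquad \mathbb E[\xi_t(a)^2\mid\mathcal G_{t-1}]\le4. \tag{1}$$

### 2.1 Dynamic Designs and Their Cost

A design chooses $a_t$ from past observations and its seed, and then observes $X_t$ and a realized outcome $y_t$. Set $a_t=0$ for $t\le0$, and fix a spill-over length $m\ge1$.

Epoch $t$ is *settled* if $a_{t-m}=\dots=a_t$. In a settled epoch, $y_t=y_t(a_t)$. Otherwise $y_t$ is an arbitrary number in $[-\frac12,\frac12]$. Let $N$ count the epochs with $a_t\ne a_{t-1}$, and allow a fee $c\in[0,m]$ for each. The regret is
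$$R(T)=\mathbb E\Big[\max_a\sum_{t\le T}y_t(a)-\sum_{t\le T}y_t+cN\Big].$$
The design knows $T$, $m$, which assumption holds, and, under F, the rank $r$.

### 2.2 Results

**Theorem 2.1 (Informal).** *For fixed $k$, and up to powers of $\log(T/m)$, the minimax regret is*

- *$\sqrt{mT}+\big(m^2T\min\{r,T/m\}\big)^{1/3}$ under Assumption F, for every $n\ge r$;*
- *$\min\{\sqrt{mT}(\log n)^{1/6},\,m^{1/3}T^{2/3}\}$ under Assumption C;*
- *$m^{1/3}T^{2/3}$ if a second action is exempted from the assumption, whatever the rank.*

The design attaining these rates holds every action it switches to for at least $m$ epochs, so it also meets a minimum run length. Theorems 4.1 and 5.1 give the formal bounds.

Two special cases are of independent interest. Taking $X_t=z_t=1$ gives a switching-cost bandit with $k$ i.i.d. arms of unknown means and one adversarial arm. Theorem 4.1 bounds its regret by $\tilde O(\sqrt{kT})$. Under C, the "donors" may be any $n$ bounded forecasts, including nonlinear ones.

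Farias et al. allow Gaussian noise and mean outcomes of order $\sqrt r$. Truncating the noise and rescaling brings their model into ours. This multiplies our bound by the range of the outcomes, which is at worst $\tilde O(\sqrt r)$.

## 3 Synthetically Controlled Steering

We describe our design, *Synthetically Controlled Steering* (SCS), for $m=1$. Appendix A reduces general $m$ to this case.

SCS maintains a distribution $x_j$ over actions and works in windows $I_1,I_2,\dots$ of at most $L$ epochs. It forms a *planned* action $\alpha_t$ for every epoch. Each window independently receives one of three types.

1. **Measurement**, with probability $p$. Draw $b_j\sim x_j$ and plan it throughout. These windows update $x_j$.
2. **Steering**, with probability $p$. Start with a draw from $x_j$. After each epoch $t$ except the last, redraw from $x_j$ with probability $(1-y_t)/L$. If $t$ is unsettled, use $0$ in place of $y_t$.
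3. **Holding**, with probability $1-2p$. Plan one action $b_j$ throughout. If the previous window was also a holding window, then $b_j=b_{j-1}$. Otherwise draw $b_j\sim x_j$. These windows train the synthetic control.

**Windows and Burn-in:** A window consists of a nonempty *body* $J_j$ followed by one *closing* epoch. Epoch $1$, and the epoch after each measurement window, are *spare*. They belong to no window and have $\alpha_t=\alpha_{t-1}$, where $\alpha_0=0$. SCS starts each window's first action one epoch early:
$$a_t=\alpha_{t+1}\ \text{ if a window starts at }t+1,\qquad a_t=\alpha_t\ \text{ otherwise.}$$
This is feasible, because the next distribution is already known when that closing or spare epoch begins. As a result, the first epoch of every window is settled. So are all epochs of a measurement window and all body epochs of a holding window. SCS never uses an unsettled outcome.

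No window starts after $T$. For the analysis, we complete the last window by padding the panel with zeros. Let $K\le T$ be the number of windows.

**The Synthetic Control:** Let $v_j=1-x_j(1)$, and let $\pi_j(a)=x_j(a)/v_j$ for $a\in\mathcal A_0$. Define
$$\phi_j=\pi_j\otimes\sum_{t\in J_j}X_t\in\mathbb R^{kn},\qquad O_j=\sum_{t\in J_j}y_t,\qquad w=(w_a)_{a\in\mathcal A_0}.$$
Thus $\langle w,\phi_j\rangle$ is the synthetic control for the mixture $\pi_j$ of incumbents. For every window, SCS computes a forecast $\hat Y_j$.

*Under F*, let $\hat w_j$ minimize
$$nL\|w'\|^2+\sum_{i<j,\ i\text{ holding}}v_i\big(O_i-\langle w',\phi_i\rangle\big)^2,$$
and put $\Omega_j=nLI+\sum_{i<j,\ i\text{ holding}}v_i\phi_i\phi_i^\top$. The body grows until it has $L-1$ epochs or its leverage
$$h_j=v_j\,\phi_j^\top\Omega_j^{-1}\phi_j$$
is at least $1$. The forecast is $\langle\hat w_j,\phi_j\rangle$, clipped to $[-L/2,L/2]$.

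*Under C*, every body has $L-1$ epochs, and $\hat Y_j=\langle\hat w_j,\phi_j\rangle$. The vector $\hat w_j$ consists of $k$ probability vectors, initially uniform. After a holding window, multiply it coordinatewise by $\exp\big(v_j(O_j-\hat Y_j)\phi_j/L^2\big)$ and renormalize each of the $k$ parts.

**Updating the Distribution:** Set $g_j=0$ unless $j$ is a measurement window, in which case
$$g_j(a)=\frac{\mathbf 1\{a=b_j\}}{p\,x_j(a)}\Big(\sum_{t\in I_j}y_t-\hat Y_j\Big).$$
The distribution $x_j$ maximizes $\eta\sum_{i<j}\langle g_i,x\rangle+\sum_a\log x(a)$ over the simplex.

**Tuning:** Let $d_0=kr\log(3T)$ under F, and $d_0=\sqrt{kT\log n}$ under C. Set
$$d=\min\Big\{T,\ \max\{d_0,\sqrt{kT\log T}\}\Big\},\quad L=\Big\lceil\frac{3T}d\Big\rceil,\quad p=\frac14\Big(\frac{kT\log T}{d^2}\Big)^{1/3},\quad \eta=\frac{p^2}{5000L}. \tag{2}$$
When $T\ge3$ and $k\log T\le T$, we have $L\ge3$, $3T\le Ld\le4T$ and $p\le\frac14$.

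### 3.1 Discussion: The Failure of Batching, and Corrupted Labels

**Batching:** Suppose a design can change its action only every $B$ epochs. Let $y_t(0)=0$, and let $y_t(1)=\pm\frac12$ with an independent sign for each batch. The design's regret is of order at least $\sqrt{BT}$, even if it knows the untreated outcome. An optimal design must therefore be able to react at almost any time, while seldom doing so.

**Corrupted Labels:** SCS trains its synthetic control on treated windows as though they were untreated. The weight $v_j$ makes this affordable. When the intervention is played almost always, most labels are corrupted and little can be gained by steering. In that case, however, the log-barrier update is also insensitive to forecast error. After weighting, all three quantities scale with $v_j$.

## 4 Regret Analysis

Write $T'=\lfloor T/m\rfloor$, and let $d$ be given by (2) with $T'$ in place of $T$.

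**Theorem 4.1 (SCS Regret).** *Suppose that $T'\ge3$ and $k\log T'\le T'$. Under Assumption F or C, there is a universal constant $C$ such that SCS satisfies*
$$\max\{R(T),\ m\,\mathbb EN\}\le C\,m\,(k\,d\,T'\log T')^{1/3}.$$
*If SCS is run with $d=T'$ and forecasts equal to zero, the bound holds without either assumption.*

For $k=m=1$, the bound is $O\big(\sqrt{T\log T}+(rT\log^2T)^{1/3}\big)$ under F. Under C it is $O\big(\sqrt T\log^{1/6}(nT)\log^{1/3}T\big)$.

### 4.1 Proof Architecture for Theorem 4.1

We take $m=1$. Define
$$Y_j(a)=\sum_{t\in I_j}y_t(a),\qquad \bar Y_j=\sum_ax_j(a)Y_j(a),\qquad D_j=\sum_ax_j(a)\big(Y_j(a)-\bar Y_j\big)^2.$$
The total *dispersion* and *forecast error* are
$$\mathcal D=\mathbb E\sum_{j\le K}D_j,\qquad \mathcal E=\mathbb E\sum_{j\le K}v_j(\bar Y_j-\hat Y_j)^2.$$
The dispersion can be of order $LT$, which is too large to bound directly. We will show that it cancels.

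Let $\mathcal F_j$ be generated by $\mathcal G_T$ and all random draws for windows before $j$. The event $\{j\le K\}$ and the quantities $I_j,x_j,\hat Y_j,h_j,Y_j(\cdot)$ are $\mathcal F_j$-measurable. The type of window $j$ is independent of $\mathcal F_j$. Let $a^*$ be the best action in hindsight, which is $\mathcal G_T$-measurable.

**Proposition 4.2 (Learning).**
$$\mathbb E\sum_{j\le K}\big(Y_j(a^*)-\bar Y_j\big)\le1+\frac{k\log T}\eta+\frac{6\eta}p(\mathcal D+\mathcal E).$$

**Proposition 4.3 (Steering).**
$$\mathbb E\sum_{j\le K}\Big(\sum_{t\in I_j}y_t(\alpha_t)-\bar Y_j\Big)\ge\frac{p\,\mathcal D}{5L}-p\,\mathbb EK.$$

**Proposition 4.4 (Synthetic control).** *We have $\mathbb EK\le7d$ and $\mathcal E\le620T+150\mathcal D$.*

To combine these, let $N_\alpha$ count the switches in the planned sequence. A planned switch at the start of window $j>1$ requires that $j$ or $j-1$ is not a holding window. A steering window contains at most $3/2$ redraws in expectation. Hence
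$$\mathbb EN_\alpha\le1+6p\,\mathbb EK.$$
The played sequence is the planned sequence read along nondecreasing indices, so $N\le N_\alpha$. The two sequences differ in at most $N_\alpha$ epochs. Early starts, unsettled epochs and fees therefore cost at most $3N_\alpha$ in total. Spare epochs cost at most $1+p\,\mathbb EK$ in expectation.

The three propositions now give
$$R(T)\le5+20p\,\mathbb EK+\frac{k\log T}\eta+\frac{3720\,\eta T}p+\Big(\frac{906\,\eta}p-\frac p{5L}\Big)\mathcal D.$$
By the choice of $\eta$, the coefficient of $\mathcal D$ is negative. Thus
$$R(T)\le5+141\,pd+\frac{20000\,kT\log T}{dp^2}.$$
By (2), $kT\log T/(dp^2)=64pd$ and $pd=\frac14(kdT\log T)^{1/3}$. Also $\mathbb EN\le1+42pd$. This proves the theorem.

We prove Propositions 4.3 and 4.4 next. Proposition 4.2 is a standard potential argument and appears in Appendix B.

### 4.2 Bounding the Gain from Steering

A held action is not a fresh draw, and the forecasts come to depend on it. The windows do not depend on it, which gives the following lemma.

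**Lemma 4.5.** *For every bounded function $F(I,x,a)$, which may also depend on the panel,*
$$\mathbb E\sum_{j\text{ holding}}F(I_j,x_j,b_j)=\mathbb E\sum_{j\text{ holding}}\sum_ax_j(a)F(I_j,x_j,a).$$

*Proof.* Consider a maximal run of holding windows that starts at $i$. Throughout the run, $x_j=x_i$ and $b_j=b_i$. The matrices $\Omega_j$ and the rule for ending a body do not involve the labels $O_j$. The run's length and its windows are therefore determined by $\mathcal F_i$ and the window types. Given these, $b_i$ has law $x_i$. Summing over $i$ proves the claim. ∎

**Proof of Proposition 4.3.** Measurement windows contribute zero in expectation. By Lemma 4.5, so do holding windows. Condition on $\mathcal F_j$ and on $j$ being a steering window. It suffices to show that the expected gain over $\bar Y_j$ is at least $D_j/(5L)-1$.

Number the window's epochs $1,\dots,\ell$, where $\ell\le L$, and write $x=x_j$. First consider an ideal chain that always redraws with probability $(1-y_t(\alpha_t))/L$. We work in $L^2(x)$ and write $\Pi$ for the projection onto mean-zero functions. Put
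$$u_t=\Pi y_t(\cdot),\qquad A_tf=\Pi\big((1-y_t(\cdot))f\big).$$
Then $\|u_t\|^2\le\frac14$. On mean-zero functions, $A_t$ is self-adjoint with spectrum in $[\frac12,\frac32]$, so $\|A_tf\|^2\le\frac32\langle f,A_tf\rangle$.

Write the law of $\alpha_t$ as $x(1+f_t)$, where $f_1=0$. The transition rule, applied also at $t=\ell$ to define $f_{\ell+1}$, reads
$$u_t=L(f_{t+1}-f_t)+A_tf_t. \tag{3}$$
The expected gain is $G=\sum_t\langle f_t,u_t\rangle$. Substituting (3) and telescoping gives
$$G=\frac L2\|f_{\ell+1}\|^2+\sum_t\langle f_t,A_tf_t\rangle-\frac L2\sum_t\|f_{t+1}-f_t\|^2.$$
Since $L\ge3$, equation (3) also gives
$$\frac L2\|f_{t+1}-f_t\|^2\le\frac{\|u_t\|^2+\|A_tf_t\|^2}L\le\frac1{4L}+\frac12\langle f_t,A_tf_t\rangle.$$
Hence $G\ge Q/2-1/4$, where $Q=L\|f_{\ell+1}\|^2+\sum_t\langle f_t,A_tf_t\rangle$. Summing (3) and applying Cauchy–Schwarz,
$$D_j=\Big\|\sum_tu_t\Big\|^2=\Big\|Lf_{\ell+1}+\sum_tA_tf_t\Big\|^2\le\Big(L+\frac{3L}2\Big)Q.$$
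Therefore $G\ge D_j/(5L)-1/4$.

Finally, couple the actual chain to the ideal one. While they agree, their redraw probabilities differ only in an epoch entered by a switch, and then by at most $1/(2L)$. The ideal chain makes at most $3/2$ switches in expectation, so the chains separate with probability at most $3/(4L)$. Their total outcomes differ by at most $L$. This costs a further $3/4$. ∎

### 4.3 Bounding the Error of the Synthetic Control

We now prove Proposition 4.4. If $d=T$, then $L=3$, $K\le T$ and $\mathcal E\le9T$, with no assumption on the panel. We may therefore suppose that $d\ge d_0$.

**Noise in a Window:** Whether $t$ lies in a body, where that body began, and its vector $\pi_j$ are determined by $\mathcal G_{t-1}$ and the seed. The seed is independent of the panel, so cross terms between noise in distinct epochs have mean zero. With $\Xi_j=\sum_{t\in J_j}\sum_a\pi_j(a)\xi_t(a)$, this yields
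$$\mathbb E\sum_j\Xi_j^2\le4T,\qquad\text{and, under F,}\qquad \mathbb E\sum_j\Big\|\sum_{t\in J_j}\epsilon_t\Big\|^2\le nT. \tag{4}$$

**The Number of Windows:** At most $T/L+1$ windows have length $L$, which settles the case of Assumption C. Under F, every shorter window has $h_j\ge1$. If such a window is a holding window, it at least doubles $\det\Omega_j$.

Split $\phi_j$ into
$$\phi_j^{\rm s}=\pi_j\otimes\Lambda\sum_{t\in J_j}z_t,\qquad \phi_j^{\rm e}=\pi_j\otimes\sum_{t\in J_j}\epsilon_t.$$
Let $M^{\rm s}=\frac2{nL}\sum_j\phi_j^{\rm s}(\phi_j^{\rm s})^\top$, and define $M^{\rm e}$ likewise. Then $\Omega_{K+1}/(nL)\preceq I+M^{\rm s}+M^{\rm e}$. The matrix $M^{\rm s}$ has rank at most $kr$ and trace at most $2T$. By (4), $\mathbb E\operatorname{tr}M^{\rm e}\le2T/L$. Concavity of $\log\det$ gives
$$\mathbb E\log\det\frac{\Omega_{K+1}}{nL}\le\mathbb E\big[\log\det(I+M^{\rm s})+\operatorname{tr}M^{\rm e}\big]\le kr\log(3T)+\frac{2T}L\le\frac{5d}3.$$
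Given $\mathcal F_j$, window $j$ is a holding window with probability at least $\frac12$. Hence
$$\mathbb EK\le\frac d3+1+\frac2{\log2}\cdot\frac{5d}3\le7d.$$

**The Loss of the True Weights:** Let $\tilde Y_j=\sum_{a\in\mathcal A_0}\pi_j(a)Y_j(a)$. By Jensen's inequality, $v_j(\tilde Y_j-\bar Y_j)^2\le D_j$. It follows that
$$v_j\sum_ax_j(a)\big(Y_j(a)-\tilde Y_j\big)^2=v_jD_j+v_j(\bar Y_j-\tilde Y_j)^2\le2D_j. \tag{5}$$
This inequality bounds the corruption of the labels by the dispersion.

In a holding window, (1) shows that $O_j-\langle w,\phi_j\rangle$ is within $1$ of $Y_j(b_j)-\tilde Y_j+\Xi_j$. The discrepancy comes from the closing epoch. By Lemma 4.5, (4) and (5),
$$\mathbb E\sum_{j\text{ holding}}v_j\big(O_j-\langle w,\phi_j\rangle\big)^2\le3(2\mathcal D+4T+T)=15T+6\mathcal D. \tag{6}$$

**The Loss of the Fitted Weights:** Appendix C proves that, on every sample path and under either assumption,
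$$\sum_{j\text{ holding}}v_j(O_j-\hat Y_j)^2\le43T+4\sum_{j\text{ holding}}v_j\big(O_j-\langle w,\phi_j\rangle\big)^2. \tag{7}$$
By (6), the left side has expectation at most $103T+24\mathcal D$. In a holding window,
$$|\bar Y_j-\hat Y_j|\le|\bar Y_j-Y_j(b_j)|+\tfrac12+|O_j-\hat Y_j|.$$
A further application of Lemma 4.5 gives
$$\mathbb E\sum_{j\text{ holding}}v_j(\bar Y_j-\hat Y_j)^2\le3\big(\mathcal D+T/4+103T+24\mathcal D\big)\le310T+75\mathcal D.$$
The summand is $\mathcal F_j$-measurable, so the left side equals $(1-2p)\mathcal E\ge\mathcal E/2$. This proves Proposition 4.4. ∎

## 5 Lower Bounds

Set $r^\star=r$ under F and $r^\star=\sqrt{T'\log n}$ under C. Set $r^\star=T'$ if action $0$, like action $1$, is exempt from the assumption.

**Theorem 5.1.** *There are universal constants $c_0,C_0>0$ such that, if $T'\ge C_0$, every design has an instance with*
$$R(T)\ge\frac{c_0\,m}{\log^3T'}\Big(\sqrt{T'}+\big(T'\min\{r^\star,T'\}\big)^{1/3}\Big).$$
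*This holds even when the fee is $c=0$.*

Theorems 4.1 and 5.1 together prove Theorem 2.1. We first analyze a game without spill-overs, and then embed it in each model.

### 5.1 A Gaussian Game

Let $\rho\le T'$ be a power of two, let $\ell=\lfloor T'/\rho\rfloor$, and let $H=1+\log_2\rho$. The game has $\rho\ell\ge T'/2$ rounds, divided into $\rho$ segments of length $\ell$. The segments are the leaves of a complete binary tree with $H$ levels.

Attach independent standard Gaussians $\gamma_\nu$ to the nodes and $\zeta_s$ to the rounds. For a uniform sign $\chi$, set
$$y_s(0)=\mu_s=\frac\sigma{\sqrt\ell}\sum_{\nu\ni s}\gamma_\nu,\qquad y_s(1)=\mu_s+\chi\Delta+\sigma\zeta_s,$$
where the sum is over the $H$ nodes containing round $s$. The parameters are
$$\beta=4\sqrt{\log T'},\quad\sigma=\frac1{12\beta H},\quad S=\max\{\sqrt{T'},(\rho T')^{1/3}\},\quad\Delta=\frac{\sigma S}{T'\sqrt{24H}}.$$
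A policy chooses $a'_s\in\{0,1\}$ and observes $y_s(a'_s)$. Let $N'$ count its switches. Let $W$ count the rounds in which it plays the action with the lower mean given $\chi$.

**Lemma 5.2.** *Every policy satisfies $\mathbb E[\Delta W+N'/8]\ge\Delta T'/8$.*

*Proof.* Record the outcomes of all treated rounds and of the first untreated round in each segment. The remaining observations repeat recorded ones.

For a fixed action sequence $a$, the record equals $M_a(\gamma,\zeta)+\chi\Delta\tilde a$, where $M_a$ is a matrix and $\tilde a$ marks the treated entries. The matrix $M_a$ has full row rank: each treated row has its own $\zeta_s$, and the other rows have distinct leaf variables. The KL divergence between the two signs is therefore $2\Delta^2q(a)$, where
$$q(a)=\tilde a^\top(M_aM_a^\top)^{-1}\tilde a=\min\{\|u\|^2:M_au=\tilde a\}.$$
This divergence is the sum of the conditional divergences of successive entries. Each of those depends only on the actions so far, because the two conditional laws are Gaussian with equal variances and a constant difference in means. An adaptive policy has the same conditional laws. Writing $P_\pm$ for the law of its seed and record, we obtain
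$$\mathrm{KL}(P_+\|P_-)=2\Delta^2\,\mathbb E_+q(a').$$

We bound $q$ in two ways. Shifting $\zeta_s$ by $1/\sigma$ in every treated round gives $q\le T'/\sigma^2$.

Alternatively, the fully treated segments form at most $N'+1$ intervals, and each interval is a disjoint union of at most $2H$ nodes. Shift those node variables by $\sqrt\ell/\sigma$. At most $N'$ segments contain both actions, and there we shift $\zeta_s$ in the treated rounds. This gives $q\le3H(N'+1)\ell/\sigma^2$.

If $\mathbb E_+N'\ge S$, the expected cost is at least $S/16\ge\Delta T'/8$. Otherwise the divergence is at most $\frac12$. This follows from the first bound when $S=\sqrt{T'}$, and from the second when $S^3=\rho T'$. By Pinsker's inequality, each round is then played wrongly with probability at least $\frac14$. Hence $\mathbb EW\ge T'/8$. ∎

### 5.2 Proof of Theorem 5.1

**Bounded Outcomes:** Condition on all $|\gamma_\nu|$ and $|\zeta_s|$ being at most $\beta$. This event fails with probability at most $6T'^{-7}$, and the cost in Lemma 5.2 lies in $[0,T']$. The expected cost is therefore still $\Omega(S/\log^2T')$. The variables remain independent and centered, and now
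$$|\mu_s|\le\frac1{12\sqrt\ell},\qquad|y_s(a)|\le\frac14.$$

**Spill-overs:** Repeat each round for a block of $m$ epochs, and give every unsettled epoch the outcome $-\frac12$. Any further incumbents copy action $0$. Pad the rest of the panel with zeros. The donors constructed below are deterministic, so they reveal nothing about $(\gamma,\zeta,\chi)$.

Given a design, let $a'_s$ indicate that it plays action $1$ in the first epoch of block $s$. Every settled epoch of a block has the same action as the block's first epoch. A player of the Gaussian game can therefore simulate the design, and $a'$ is a valid policy.

If $a'_s\ne a'_{s+1}$, blocks $s$ and $s+1$ contain at least $m$ unsettled epochs. There are thus at least $mN'/2$ unsettled epochs, and each earns at least $\frac14$ less than $y_s(a'_s)$. Since $a'_s$ is independent of $\zeta_s$, the regret averaged over instances is at least
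$$m\,\mathbb E[\Delta W+N'/8]=\Omega(mS/\log^2T').$$
It remains to choose $\rho$ and the donors.

**Assumption F:** Take the largest admissible $\rho$ with $2\rho-1\le r$, so that $\rho\ge\min\{r,T'\}/4$. Assign one coordinate to each node. Let $z_t$ be $H^{-1/2}$ times the indicator of the nodes containing the current round, and put $X_t=\Lambda z_t$ for any fixed $\Lambda$ with $\Lambda^\top\Lambda=nI$. The loadings $\sigma\sqrt{H/\ell}\,\gamma_\nu$ produce $\mu_s$. Each is at most $1$ in absolute value, so F holds.

**Assumption C:** Let $b=\lfloor\log n/\log(2T')\rfloor$. If $b=0$, take $\rho=1$ and constant donors $\pm\frac12$. Otherwise take the largest admissible $\rho$ with $2\rho^2\le bT'$. Let $\kappa$ be the largest power of two not exceeding $\min\{\rho,\ell\}$, and divide the segments into groups of $\kappa$. There are at most $\max\{1,2\rho^2/T'\}\le b$ groups.

On each group, the vector of segment means has Euclidean norm at most $\frac12$. Expand it in the rows of a $\kappa\times\kappa$ Hadamard matrix scaled by $\frac12$. By Cauchy–Schwarz, the coefficients have $\ell_1$ norm at most $1$. The vector therefore lies in the convex hull of the $2\kappa$ signed rows.

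Create one donor for every choice of a signed row in each group. This uses at most $(2T')^b\le n$ donors, which we duplicate as needed. The convex hull of a product is the product of the convex hulls, so C holds. In both cases,
$$S=\Omega\Big(\sqrt{T'}+\big(T'\min\{T',\sqrt{T'\log n/\log T'}\}\big)^{1/3}\Big).$$

**Two Unrestricted Actions:** Take $\rho>T'/2$. Instead of copying action $0$, give all remaining actions the constant outcome $-\frac12$, which constant donors represent under either assumption. These actions reveal nothing and earn less than action $0$, so the simulation above still applies. ∎

When $m=1$, we may add $\sigma\zeta_s$ to $y_s(0)$ as well and record every observation. The same proof then applies, and the treatment effect is constant. For $m=1$, unrestricted effects thus cost no more than constant ones, up to logarithms.

## 6 Limitations and Open Directions

*Constants and Tuning:* Our bounds match only up to logarithms, and the constants in (2) were chosen to simplify the proof. We have not evaluated SCS on data. The design needs $m$ and, under F, the rank, although a single tuning covers all ranks up to about $\sqrt{T/m}$. We have not determined the optimal dependence on $k$ at high rank.

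*Exogeneity:* The panel must not react to the design, and spill-overs must end after $m$ epochs. Interference between the experimental unit and its donors lies outside the model.

*Inference:* Our results concern regret. With an unrestricted effect, a low-regret design may learn little about epochs in which it withholds treatment. Which averages of the effect can be estimated precisely at the optimal regret remains open.

## Appendix A: Longer Spill-overs

Divide the horizon into $T'$ blocks of $m$ epochs. Run SCS on the block averages, playing one action per block, and keep the last action through any leftover epochs.

Averaging preserves Assumptions F and C with respect to the filtration $(\mathcal G_{sm})_s$. If a block has the same action as its predecessor, all of its epochs are settled. The averaged panel is therefore an instance with spill-over length $1$ and fee $c/m\le1$. The original regret is at most $m$ times its regret, plus $m$ for the leftover epochs. The number of switches is unchanged.

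## Appendix B: Proof of Proposition 4.2

Let $\psi(z)=z-1-\log z\ge0$. For $|s|\le\frac12$,
$$\max_{z>0}\{s(z-1)-\psi(z)\}=-s-\log(1-s)\le s^2. \tag{8}$$
Let $\Phi_j$ be the maximum of the objective defining $x_j$. Since $x_j$ is an interior maximizer, the objective at any $x$ equals $\Phi_j-\sum_a\psi(x(a)/x_j(a))$. Thus $\Phi_{j+1}-\Phi_j=\eta\langle g_j,x_j\rangle+\Gamma_j$, where
$$\Gamma_j=\max_x\Big\{\eta\langle g_j,x-x_j\rangle-\sum_a\psi\big(x(a)/x_j(a)\big)\Big\}.$$
Telescope, and bound $\Phi_{K+1}$ from below using $x^\circ=(1-1/T)e_{a^*}+x_1/T$. This gives
$$\sum_{j\le K}\langle g_j,x^\circ-x_j\rangle\le\frac{k\log T}\eta+\frac1\eta\sum_{j\le K}\Gamma_j.$$
We have $\mathbb E[g_j(a)\mid\mathcal F_j]=Y_j(a)-\hat Y_j$. The expectation of the left side is therefore at least $\mathbb E\sum_j(Y_j(a^*)-\bar Y_j)-1$.

Only measurement windows have $\Gamma_j\ne0$. Suppose such a window plays $b$, and put $s=\eta(Y_j(b)-\hat Y_j)/p$. Then $|s|\le\eta L/p\le\frac12$. The linear term in $\Gamma_j$ is $s(x(b)/x_j(b)-1)$, so (8) gives $\Gamma_j\le s^2$.

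When $b=1$, we also have $\Gamma_j\le2v_js^2$. This is immediate if $v_j\ge\frac12$. Otherwise, rewrite the linear term as
$$-\sum_{a\in\mathcal A_0}\frac{s\,x_j(a)}{x_j(1)}\Big(\frac{x(a)}{x_j(a)}-1\Big).$$
Applying (8) to each coordinate gives $\Gamma_j\le s^2v_j^2/x_j(1)^2\le2v_js^2$.

Averaging over the window's type and action,
$$\begin{aligned}
\frac1\eta\,\mathbb E[\Gamma_j\mid\mathcal F_j]&\le\frac\eta p\Big[\sum_{a\in\mathcal A_0}x_j(a)\big(Y_j(a)-\hat Y_j\big)^2+2v_jx_j(1)\big(Y_j(1)-\hat Y_j\big)^2\Big]\\
&\le\frac\eta p\Big[4D_j+6v_j(\bar Y_j-\hat Y_j)^2\Big].
\end{aligned}$$
Summing over $j$ completes the proof. ∎

## Appendix C: Proof of Inequality (7)

All sums below are over holding windows. Put $e_j=O_j-\langle\hat w_j,\phi_j\rangle$ and $e_j^*=O_j-\langle w,\phi_j\rangle$.

**Under F:** One epoch changes $\sqrt{h_j}$ by at most $\|\pi_j\|\|X_t\|/\sqrt{nL}\le L^{-1/2}$. The stopping rule therefore ensures that $h_j\le(1+L^{-1/2})^2<3$.

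The ridge objective before window $j$ equals its minimum plus $(w'-\hat w_j)^\top\Omega_j(w'-\hat w_j)$. Adding that window's loss raises the minimum by exactly $v_je_j^2/(1+h_j)$. Comparing the final minimum with the value at $w$ gives
$$\frac14\sum_jv_je_j^2\le nL\|w\|^2+\sum_jv_j(e_j^*)^2.$$
Here $nL\|w\|^2\le Lkr\le Ld\le4T$. Clipping can only reduce the error, since $|O_j|\le L/2$. This proves (7).

**Under C:** Consider the potential $\sum_{a\in\mathcal A_0}\mathrm{KL}(w_a\|\hat w_{j,a})$, which starts at no more than $k\log n$. The coordinates in part $a$ of $\phi_j$ lie in an interval of length $\pi_j(a)L$. Let $\theta=v_j/L^2$. By Hoeffding's lemma, one update decreases the potential by at least
$$\theta e_j(e_j-e_j^*)-\frac{\theta^2e_j^2L^2}8\ge\frac{v_j}{L^2}\Big(\frac38e_j^2-\frac12(e_j^*)^2\Big).$$
Summing gives
$$\sum_jv_je_j^2\le\frac83L^2k\log n+\frac43\sum_jv_j(e_j^*)^2.$$
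Since $Ld\le4T$ and $d^2\ge kT\log n$, we have $L^2k\log n\le16T$. This proves (7). ∎
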